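# A short proof of the optimal bound for entropy identity testing

Claude

*Autonomous unpublished manuscript*

## Abstract

In *entropy identity testing*, an algorithm knows a distribution $q$ on $k$ elements, receives samples from an unknown distribution $p$, and must tell $p=q$ from $|H(p)-H(q)|\geq\varepsilon$. Canonne and Yang [CY24] determined the sample complexity up to a factor $\sqrt{\log(k/\varepsilon)}$. We give a short, self-contained proof of their theorem which also removes this factor, giving the tight bound $\Theta(\sqrt k/\varepsilon+\log^2k/\varepsilon^2)$. The upper bound needs only an elementary inequality for the logarithm, two variance estimates, and Chebyshev's inequality. Running the same tester on small marginals gives an identity tester for Bayesian networks of in-degree $d$ on $n$ bits with $\tilde O(2^{d/2}n/\varepsilon^2+n^2/\varepsilon^4)$ samples.

## 1 Introduction

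Shannon entropy measures how far a source can be compressed, and it is expensive to learn from data. On a domain of size $k$, estimating it to within $\pm\varepsilon$ takes $\Theta\big(\frac{k}{\varepsilon\log k}+\frac{\log^2k}{\varepsilon^2}\big)$ samples [JVHW15, WY16]. Canonne and Yang [CY24] showed that far fewer are needed if one already has a model of the source and only wants to detect that its entropy is wrong.

> **Entropy identity testing:** The input is a distribution $q$ on $[k]$, a parameter $\varepsilon>0$, and i.i.d. samples from an unknown $p$ on $[k]$. With probability at least $2/3$, accept if $p=q$ and reject if $|H(p)-H(q)|\geq\varepsilon$.

Their main theorem states that $O(\sqrt{k\log(k/\varepsilon)}/\varepsilon+\log^2k/\varepsilon^2)$ samples suffice and that $\Omega(\sqrt k/\varepsilon+\log^2k/\varepsilon^2)$ are necessary. We give a simpler proof of a sharper statement. Throughout, $k\geq2$ and $0<\varepsilon\leq\log k$, since otherwise there is nothing to reject. In particular, $\log(k/\varepsilon)\geq1$.

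**Theorem 1.1.** *Entropy identity testing can be solved with $O(\sqrt k/\varepsilon+\log^2k/\varepsilon^2)$ samples. For $\varepsilon\leq\log2$, every tester needs $\Omega(\sqrt k/\varepsilon+\log^2k/\varepsilon^2)$ samples for some $q$.*

The restriction on $\varepsilon$ in the lower bound is implicit in [CY24], and $\log 2$ can be replaced by any constant (Remark 2.6).

**Application: Bayesian networks.** Canonne and Yang use entropy tests as one stage of an identity tester for Bayes nets, with sample complexity $\tilde O(2^{d/2}n^{3/2}/\varepsilon^2+n^2/\varepsilon^4)$. With our tester, the other stages can be dropped.

**Theorem 1.2** (Informal; see Theorem 3.1). *For a known $q$ and an unknown $p$, both Bayes nets of in-degree at most $d$ on $\{0,1\}^n$, one can tell $p=q$ from $d_{\mathrm H}(p,q)\geq\varepsilon$ with $\tilde O(2^{d/2}n/\varepsilon^2+n^2/\varepsilon^4)$ samples.*

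### 1.1 Related work

The only earlier proof of the theorem that we know is the original one [CY24]. Its Appendix D also sketches a more involved algorithm that reduces $\log(k/\varepsilon)$ to $\log\log\log(k/\varepsilon)$. We keep the central idea of that paper, which is to split the entropy difference into a cross-entropy term and a KL term, and to control the latter by a $\chi^2$ test.

Canonne, Pote, Scarlett and Yang [CPSY26] study the two-sample problem. Their Lemma 9 expands both entropies around a third distribution, $(p+q)/2$; our Claim 2.2 is an expansion of this kind around a different point. Their Lemma 7 eliminates small probabilities by mixing $p$ and $q$ with the uniform distribution. They also improve the Bayes net identity tester of [CY24] (their Corollary 20), so we include Theorem 1.2 for its short derivation and claim no priority for the rate.

Collision statistics go back to [GR00, BFR+00]. Ours is a variant of the $\chi^2$ statistic of [ADK15, DKW18], and its variance is bounded along the same lines. Passing to a reference with no small probabilities before a $\chi^2$ test is also a known device; see, e.g., [BOW17]. The lower bounds use, as in [CY24], the instances of Paninski [Pan08] and of Wu and Yang [WY16]. We prove both with the standard second-moment method [IS03].

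### 1.2 Techniques overview

**Testing in entropy.** A $\chi^2$ test behaves badly where $q_i$ is tiny. The tester of [CY24] therefore discards such elements, and much of its analysis deals with the consequences:

- A preliminary test checks that $p$ puts little mass on the discarded set.
- The entropy of that set must be bounded under both distributions.
- The KL divergence on the remaining set can be negative, which needs a separate argument.

Discarding mass $\tau$ can change the entropy by about $\tau\log(k/\tau)$. This forces $\tau\approx\varepsilon/\log(k/\varepsilon)$ and causes the extra factor. Mixing with the uniform distribution, as in [CPSY26], has the same cost.

We leave $p$ and $q$ unchanged and alter only the *weights* in the statistics, using $r_i=q_i+\tau/k$ in place of $q_i$. The entropy of $r$ never enters. What matters is the cross-entropy $\sum_i q_i\log(1/r_i)$, which is within $\tau$ of $H(q)$. So we may take $\tau=\varepsilon/8$, and the three steps above disappear.

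The variance analysis also becomes shorter. A single norm, $\|(p_i/r_i)_i\|_2$, controls the variances of both statistics for every $p$. We therefore need no Poissonization, no imported moment bounds, and no case analysis on which term is large.

**Testing Bayesian networks.** Adding a multiple of the uniform distribution commutes with taking marginals. Hence the weights used by the local tests fit together into a single Bayes net $\tilde q$. If all local tests pass, both $p$ and $q$ are close to $\tilde q$ in KL divergence.

**Preliminaries and notation.** Logarithms are natural and $0\log0=0$. We write $H(p)=\sum_ip_i\log(1/p_i)$, $d_{\mathrm{KL}}(p\|q)=\sum_ip_i\log(p_i/q_i)$ and $d_{\mathrm H}(p,q)=\|\sqrt p-\sqrt q\|_2/\sqrt2$. We recall that $2d_{\mathrm H}^2\leq d_{\mathrm{KL}}$ and $d_{\mathrm{TV}}\leq\sqrt2\,d_{\mathrm H}$.

For a measure $p$ on $\{0,1\}^n$ and $S\subseteq[n]$, $p_S$ is its marginal on $S$. A distribution $p$ is *Markov* with respect to a DAG with parent sets $\Pi_i$ if $p(x)=\prod_ip(x_i\mid x_{\Pi_i})$. It is a *Bayes net of in-degree at most $d$* if this holds for some DAG with all $|\Pi_i|\leq d$.

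## 2 Optimal entropy testing

The two halves of Theorem 1.1 are treated in turn.

### 2.1 An $O(\sqrt k/\varepsilon+\log^2k/\varepsilon^2)$ upper bound

**Theorem 2.1.** *Algorithm 1 solves entropy identity testing with $2m=O(\sqrt k/\varepsilon+\log^2k/\varepsilon^2)$ samples and $O(m+k)$ arithmetic operations.*

Let $\tau:=\varepsilon/8$ and $r_i:=q_i+\tau/k$, so that $\sum_ir_i=1+\tau$. For a distribution $p$ on $[k]$, define

$$
L(p):=\sum_ip_i\log\frac1{r_i},\qquad
D(p):=\sum_i\frac{(p_i-r_i)^2}{r_i}=\sum_i\frac{p_i^2}{r_i}-1+\tau .
$$

The algorithm estimates these two quantities.

---

**Algorithm 1** Entropy identity testing with shifted weights

**Require:** Samples from $p$, the reference $q$, and the accuracy $\varepsilon$.

1. Set $m\leftarrow\big\lceil300\,(\sqrt k/\tau+\log^2k/\tau^2)\big\rceil$.
2. Draw two independent batches of $m$ samples, with empirical distributions $\hat p$ and $\hat p'$.
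3. Compute $\hat L\leftarrow\sum_i\hat p_i\log(1/r_i)$ and $\hat D\leftarrow\sum_i\hat p_i\hat p'_i/r_i-1+\tau$.
4. **Accept** if $\hat D\leq2\tau$ and $|\hat L-L(q)|\leq\tau$. Otherwise **reject**.

---

The analysis uses one deterministic claim and one variance bound, both proved from scratch in Appendix A. Write $M:=\max\{D(p),\tau\}$.

**Claim 2.2.** *We have $D(q)\leq\tau$, and every distribution $p$ satisfies*

$$0\leq L(p)+\tau-H(p)\leq D(p).\tag{1}$$

*Consequently, $|H(p)-H(q)|\leq|L(p)-L(q)|+M$.*

**Lemma 2.3.** *For every $p$, the statistics $\hat L$ and $\hat D$ have means $L(p)$ and $D(p)$, and each has variance at most $M^2/25$.*

*Proof of Theorem 2.1.* By Lemma 2.3, Chebyshev's inequality and a union bound, with probability at least $1-8/25>2/3$ we have

$$|\hat L-L(p)|\leq M/2\quad\text{and}\quad|\hat D-D(p)|\leq M/2 .$$

Assume that this event holds.

**Completeness.** If $p=q$, then $D(p)\leq\tau$ and $M=\tau$. Thus $\hat D\leq3\tau/2$ and $|\hat L-L(q)|\leq\tau/2$, and the algorithm accepts.

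**Soundness.** Suppose the algorithm accepts. Then $D(p)\leq2\tau+M/2$, so $M\leq2\tau+M/2$, that is, $M\leq4\tau$. The triangle inequality and Claim 2.2 now give

$$|L(p)-L(q)|\leq3\tau\quad\text{and}\quad|H(p)-H(q)|\leq7\tau.\tag{2}$$

So any $p$ that violates (2) is rejected with probability at least $2/3$. Since $7\tau<\varepsilon$, this includes every $p$ with $|H(p)-H(q)|\geq\varepsilon$. The operation count is immediate. $\square$

### 2.2 An $\Omega(\sqrt k/\varepsilon+\log^2k/\varepsilon^2)$ lower bound

Each of the two statistics has a matching hard instance. The larger of the following two bounds is at least half their sum, which completes Theorem 1.1. The proofs are in Appendix B.

**Lemma 2.4.** *If $\varepsilon\leq\log2$, there is a $q$ for which every tester needs at least $\sqrt k/(5\varepsilon)$ samples.*

**Lemma 2.5.** *There is a $q$ for which every tester needs at least $\log^2k/(14\varepsilon^2)$ samples.*

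**Remark 2.6.** The instance used for the $\sqrt k/\varepsilon$ term in [CY24] has entropy gap at most $\log2$, so Lemma 2.4 covers its whole range. Some restriction is necessary: at $\varepsilon=\log k$ the task is to tell a point mass from the uniform distribution, which takes $O(1)$ samples.

For larger $\varepsilon$, take $q$ uniform on $[k]$ and $p$ uniform on a random subset of size $s=\lfloor ke^{-\varepsilon}\rfloor$. In both cases, $m$ samples contain a repetition with probability at most $m^2/(2s)$, and are otherwise a uniformly random sequence of distinct elements. Hence $m=\Omega(\sqrt{ke^{-\varepsilon}})$, which extends the lower bound to $\varepsilon\leq C$ for any constant $C$.

## 3 Application to identity testing for Bayes nets

**Theorem 3.1.** *Let $1\leq d<n$ and $0<\varepsilon\leq1$, and let $p,q$ be Bayes nets of in-degree at most $d$ on $\{0,1\}^n$. Algorithm 2 uses*

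$$O\left(\left(\frac{2^{d/2}n}{\varepsilon^2}+\frac{d^2n^2}{\varepsilon^4}\right)d\log n\right)$$

*samples and tells $p=q$ from $d_{\mathrm H}(p,q)\geq\varepsilon$ with probability at least $2/3$. Given the marginals $q_S$ for $|S|\leq d+1$, it runs in time $\mathrm{poly}(n^d,1/\varepsilon)$.*

The algorithm of [CY24] uses the same marginals of $q$.

---

**Algorithm 2** Identity testing for Bayes nets

1. For every nonempty $S\subseteq[n]$ with $|S|\leq d+1$, run Algorithm 1 on $(p_S,q_S)$ with accuracy $\varepsilon^2/(2n)$, and take the majority of $O(d\log n)$ independent runs. The same samples serve all sets $S$.
2. **Accept** if every majority accepts. Otherwise **reject**.

---

Every run uses $\tau=\varepsilon^2/(16n)$. Put $r(x):=q(x)+\tau2^{-n}$. Its marginal $r_S=q_S+\tau2^{-|S|}$ is exactly the weight vector used on $S$. The corresponding linear functional is $L_S(p):=\mathbb E_{x\sim p}\log(1/r_S(x_S))$. The next lemma is proved in Appendix C.

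**Lemma 3.2.** *Suppose that $|L_S(p)-L_S(q)|\leq3\tau$ and $|H(p_S)-H(q_S)|\leq7\tau$ whenever $1\leq|S|\leq d+1$. Then $d_{\mathrm H}(p,q)<\varepsilon$.*

*Proof of Theorem 3.1.* There are at most $n^{d+1}$ sets $S$, and $O(d\log n)$ repetitions reduce the error probability for each to $1/(3n^{d+1})$. If $p=q$, a union bound shows that all majorities accept with probability at least $2/3$. If $d_{\mathrm H}(p,q)\geq\varepsilon$, then by Lemma 3.2 some pair $(p_S,q_S)$ violates (2), and its majority rejects with probability at least $2/3$. The sample and time bounds follow from Theorem 2.1 with $k\leq2^{d+1}$. $\square$

## 4 Conclusion and open problems

Shifting the weights by $\varepsilon/(8k)$ removes the need to treat small probabilities separately. This shortens the analysis of entropy identity testing and closes the gap between its upper and lower bounds.

**Future directions.** The weights depend on $q$, so our argument does not apply directly when $q$ is also unknown. It would be interesting to see whether estimated weights can remove the logarithmic factors in [CPSY26]. We also do not know whether the $n^2/\varepsilon^4$ term in Theorem 3.1 can be avoided by an efficient tester.

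## A Deferred proofs from Section 2.1

*Proof of Claim 2.2.* Since $r_i\geq\tau/k$, we have $D(q)=\sum_i(\tau/k)^2/r_i\leq\tau$. The inequalities $1-1/x\leq\log x\leq x-1$ give

$$p_i-r_i\leq p_i\log\frac{p_i}{r_i}\leq\frac{p_i^2}{r_i}-p_i,$$

which also holds when $p_i=0$. Summing over $i$ yields $-\tau\leq L(p)-H(p)\leq D(p)-\tau$, which is (1). Thus $L(p)+\tau-H(p)$ and $L(q)+\tau-H(q)$ both lie in $[0,M]$, so they differ by at most $M$. $\square$

*Proof of Lemma 2.3.* The means are correct because $\hat p$ and $\hat p'$ are independent and have mean $p$. Let $w_i:=p_i/r_i$ and $W:=\|w\|_2$. Since $D(p)=\sum_ir_i(w_i-1)^2$, $r_i\geq\tau/k$ and $M/\tau\geq1$,

$$W\leq\sqrt k+\|w-\mathbf 1\|_2\leq\sqrt k+\sqrt{kD(p)/\tau}\leq2\sqrt k\,M/\tau.\tag{3}$$

**Variance of $\hat D$.** Call the batches $X_1,\dots,X_m$ and $Y_1,\dots,Y_m$. Up to an additive constant, $\hat D$ is the average of the $m^2$ variables $h_{ab}:=\mathbf 1\{X_a=Y_b\}/r_{X_a}$. Each has second moment $W^2$, and two that share no sample are independent.

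There are fewer than $2m^3$ ordered pairs that share exactly one sample, say $X$. Given $X$, the two variables are independent with mean $w_X$, so their covariance is

$$\operatorname{Var}[w_X]\leq\sum_ip_i(w_i-1)^2=\sum_iw_i\,r_i(w_i-1)^2\leq WM .$$

By (3) and $m\geq300\sqrt k/\tau$, we have $W/m\leq M/150$. Therefore

$$\operatorname{Var}[\hat D]\leq\frac{W^2}{m^2}+\frac{2WM}{m}\leq\frac{M^2}{150^2}+\frac{M^2}{75}\leq\frac{M^2}{25}.$$

**Variance of $\hat L$.** From $r_i\leq2\leq k$ and $\log x\leq\sqrt x$ we get

$$-\log k\leq\log\frac1{r_i}=\log k+\log\frac1{kr_i}\leq\log k+\frac1{\sqrt{kr_i}} .$$

Square this bound, and use $\sum_iw_i\leq\sqrt k\,W$ and (3):

$$m\operatorname{Var}[\hat L]\leq\sum_ip_i\log^2\frac1{r_i}\leq2\log^2k+\frac2k\sum_iw_i\leq2\log^2k+\frac{4M}\tau\leq\frac{11M^2\log^2k}{\tau^2}.$$

The last step uses $M\geq\tau$ and $4\leq9\log^22$. Since $m\geq300\log^2k/\tau^2$, the variance is at most $M^2/25$. $\square$

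## B Proofs of the lower bounds

Fix $q$. For distributions $p,p'$ supported within the support of $q$, let

$$\langle p,p'\rangle:=\sum_{i:\,q_i>0}\frac{(p_i-q_i)(p_i'-q_i)}{q_i}=\sum_{i:\,q_i>0}\frac{p_ip_i'}{q_i}-1 .$$

Suppose an $m$-sample tester accepts $q$ and rejects every member of a finite family $(p^\sigma)$ of such distributions, each with probability at least $2/3$. Let $\sigma,\sigma'$ be independent and uniform. Then $P:=\mathbb E_\sigma(p^\sigma)^{\otimes m}$ and $Q:=q^{\otimes m}$ satisfy $\|P-Q\|_1\geq2/3$. By Cauchy–Schwarz,

$$e^{1/3}<1+\frac49\leq\sum_{x:\,Q(x)>0}\frac{P(x)^2}{Q(x)}=\mathbb E\big(1+\langle p^\sigma,p^{\sigma'}\rangle\big)^m\leq\mathbb E\,e^{m\langle p^\sigma,p^{\sigma'}\rangle}.\tag{4}$$

*Proof of Lemma 2.4.* Let $s=\lfloor k/2\rfloor\geq k/3$, and let $q$ be uniform on $[2s]$. For $\eta\in[0,1]$ and $\sigma\in\{\pm1\}^s$, let $p^\sigma$ give masses $(1+\eta\sigma_j)/(2s)$ and $(1-\eta\sigma_j)/(2s)$ to the elements $2j-1$ and $2j$. Then

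$$H(q)-H(p^\sigma)=g(\eta):=\tfrac12\big[(1+\eta)\log(1+\eta)+(1-\eta)\log(1-\eta)\big].$$

We have $g(0)=g'(0)=0$, $g''\geq1$ and $g(1)=\log2$. So we can choose $\eta$ with $g(\eta)=\varepsilon$, and then $\eta^2\leq2\varepsilon$. Since $\langle p^\sigma,p^{\sigma'}\rangle=\frac{\eta^2}s\sum_j\sigma_j\sigma_j'$ and $\cosh x\leq e^{x^2/2}$, (4) gives

$$e^{1/3}\leq\cosh^s(m\eta^2/s)\leq e^{m^2\eta^4/(2s)}\leq e^{6m^2\varepsilon^2/k}.$$

Hence $m^2\geq k/(18\varepsilon^2)$. $\square$

*Proof of Lemma 2.5.* Let $t=\varepsilon/\log k$. If $t>1/3$, the claimed bound is less than $1$, and at least one sample is needed to tell a uniform $q$ from a point mass. Otherwise, take

$$q=\Big(\tfrac23,\tfrac{1}{3(k-1)},\dots,\tfrac{1}{3(k-1)}\Big),\qquad p=\Big(\tfrac23+t,\tfrac{1-3t}{3(k-1)},\dots,\tfrac{1-3t}{3(k-1)}\Big).$$

Since $d_{\mathrm{KL}}(p\|q)\geq0$,

$$H(p)\leq\sum_ip_i\log\frac1{q_i}=H(q)-t\log(2(k-1))\leq H(q)-\varepsilon .$$

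Also $\langle p,p\rangle=9t^2/2$. Applying (4) to the family $\{p\}$ gives $m\geq2/(27t^2)\geq1/(14t^2)$. $\square$

## C Proof for testing Bayesian networks

*Proof of Lemma 3.2.* By Claim 2.2 applied to $q_S$,

$$-\tau\leq L_S(q)-H(q_S)\leq0.\tag{5}$$

Both (5) and the hypotheses also hold for $S=\emptyset$, where $L_\emptyset\equiv-\log(1+\tau)$ and the entropies vanish.

We first compare $H(p)$ with $H(q)$ by the Chow–Liu decomposition [CL68], following an idea of [CY24]. For a DAG $G$ with parent sets $\Pi_i$, put $F_i=\Pi_i\cup\{i\}$ and

$$H_G(\mu):=\sum_{i=1}^n\big(H(\mu_{F_i})-H(\mu_{\Pi_i})\big).$$

By the chain rule, and because conditioning reduces entropy, $H_G(\mu)\geq H(\mu)$, with equality when $\mu$ is Markov with respect to $G$. Let $q$ and $p$ be Markov with respect to $G$ and $G'$ respectively, both of in-degree at most $d$. Then

$$H(p)=H_{G'}(p)\geq H_{G'}(q)-14n\tau\geq H(q)-14n\tau.\tag{6}$$

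Next, using the parent sets of $G$, define $\tilde q(x):=\prod_ir_{F_i}(x_{F_i})/r_{\Pi_i}(x_{\Pi_i})$. Each factor is a positive conditional distribution of $x_i$ given $x_{\Pi_i}$, so $\tilde q$ is a probability distribution. For any distribution $\mu$,

$$d_{\mathrm{KL}}(\mu\|\tilde q)=\sum_{i=1}^n\big(L_{F_i}(\mu)-L_{\Pi_i}(\mu)\big)-H(\mu).$$

For $\mu=q$, this is at most $H_G(q)+n\tau-H(q)=n\tau$, by (5). Replacing $q$ by $p$ increases the sum by at most $6n\tau$, by hypothesis, and decreases the entropy by at most $14n\tau$, by (6). So $d_{\mathrm{KL}}(p\|\tilde q)\leq21n\tau$, and

$$d_{\mathrm H}(p,q)\leq d_{\mathrm H}(p,\tilde q)+d_{\mathrm H}(q,\tilde q)\leq(\sqrt{21}+1)\sqrt{n\tau/2}<4\sqrt{n\tau}=\varepsilon.\qquad\square$$
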